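# A Finite-Sample Ordering of the ROC Profiles of the Leading Generalized Eigenvalue in Colored Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how Roy's largest root detector depends on the system dimension ($m$), the number of signal-bearing samples ($n$), and the number of noise-only samples ($p\ge m$) in complex Gaussian noise with unknown covariance. The detector is in general not a likelihood ratio test, so no general principle guarantees that more data improve it. For a rank-one Gaussian signal, we prove that at every false alarm rate and every fixed positive signal-to-noise ratio (SNR), the detection probability strictly increases with $p$ and with $n$, and strictly decreases with $m$. The result is non-asymptotic and covers both $n<m$ and $n\ge m$. The orderings in $p$ and $m$ hold for every rank-one signal, provided the law of its whitened energy is held fixed. For Gaussian signals of arbitrary rank, we show that $p=m$ gives the worst receiver operating characteristic (ROC), which yields a sharp closed-form lower bound on the power. The proof uses an exact tangent-line relation between neighboring configurations to reduce the comparison to an inequality under the null. That inequality follows from a maximum principle for the linearized sixth Painlevé equation.

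**Index Terms:** Colored noise, detection, $F$-matrix, monotonicity of power, orthogonal polynomials, Painlevé VI, ROC, Roy's largest root.

## I. Introduction

A standard way to detect a signal in noise of unknown spatial covariance is to whiten the sample covariance of $n$ signal-bearing observations by that of $p$ noise-only observations, and to threshold the leading eigenvalue of the resulting $m\times m$ $F$-matrix [1]–[4]. Much is known about the distribution of this statistic, Roy's largest root. There are high-dimensional limits [2], high-SNR approximations [3], exact null distributions [5], and exact non-null expressions for complex data [1], [4], [6], [7].

A main purpose of these expressions is to tell the designer what is gained or lost by changing $m$, $n$ or $p$. In the sample-deficient regime $n<m$, Dharmawansa, Atapattu, Evans and Sithamparanathan [1] conclude that the ROC improves with $n$, degrades with $m$, and is worst when $p=m$. These conclusions rest on numerical evaluation, special cases, and the quality of the covariance estimates. The determinantal formulas do not readily yield them, because the determinant size and the threshold both change with the configuration.

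Nor do they follow from a data processing argument. When $\min(m,n)\ge2$, the largest root is not sufficient for the generalized eigenvalues, and below the phase transition it is asymptotically uninformative while the remaining eigenvalues are not [8]. Orderings in the degrees of freedom are classical when $\min(m,n)=1$, where the test is an $F$-test [9], [10]. Related results exist for Wilks' test under rank-one alternatives [11]. For the largest root, monotonicity in the *signal strength* is known [12], [13]. To our knowledge, monotonicity in the dimension and sample sizes has not been proved.

**We prove all three orderings for complex data and rank-one Gaussian signals, for every $n\ge1$ and $p\ge m\ge1$, every positive SNR, and every false alarm rate.** The orderings in $p$ and $m$ hold for arbitrary waveforms and fading laws. We also prove that $p=m$ is the worst configuration for Gaussian signals of any rank.

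The argument has two parts. Normalize the miss probability by the null acceptance probability. As the threshold varies, this quantity is a convex function of its own slope at zero SNR. We show that changing one of $m,n,p$ by one unit moves the corresponding point exactly along a tangent of this curve. The identity is an orthogonal polynomial transformation of Christoffel type, and it extends the contiguous relations of the incomplete beta function. It reduces the ordering at all SNRs to the ordering at vanishing SNR. The latter involves only the null distribution, which is known to satisfy a Painlevé VI equation [14]–[16]. We differentiate this equation with respect to the degrees of freedom and apply a maximum principle.

Section II formulates the problem. Section III develops the distributional results, Section IV derives the ROC orderings, and Section V concludes. The longer proofs are in the appendices.

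*Notation:* $(\cdot)^\dagger$ is the Hermitian transpose and $(a)_k$ is the rising factorial. $H_k$ is the complete homogeneous symmetric polynomial of degree $k$, $s_\kappa$ is the Schur polynomial of the partition $\kappa$, and $1^n$ denotes $n$ ones [17]. Subscripts $x$ and $y$ on functions denote derivatives.

## II. Problem Formulation

We observe
$$\mathbf x_j=\mathbf c\,b_j+\mathbf n_j\in\mathbb C^m,\qquad j=1,\dots,n,$$
together with $p\ge m$ noise-only vectors $\tilde{\mathbf n}_1,\dots,\tilde{\mathbf n}_p$. All noise vectors are i.i.d. $\mathcal{CN}(\mathbf 0,\boldsymbol\Sigma)$, with $\boldsymbol\Sigma$ positive definite and unknown. The channel $\mathbf c$ and the symbols $b_j$ may be deterministic or random, and are independent of the noise. The whitened signal energy is
$$\mathcal E=\mathbf c^\dagger\boldsymbol\Sigma^{-1}\mathbf c\,\sum_{j=1}^n|b_j|^2 .$$
Under $\mathcal H_0$ we have $\mathcal E=0$, and under $\mathcal H_1$ we have $\Pr(\mathcal E>0)>0$. A *Gaussian signal of SNR $\gamma$*, the model of [1], has i.i.d. $\mathcal{CN}(0,1)$ symbols and $\mathbf c^\dagger\boldsymbol\Sigma^{-1}\mathbf c=\gamma$.

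Throughout, we write
$$r=\min(m,n),\quad a=|m-n|,\quad \alpha=p-m,\quad M=mn,\quad S=m+n,\quad N=n+p=S+\alpha .$$
Let $\mathbf A=\sum_j\mathbf x_j\mathbf x_j^\dagger$ and $\mathbf B=\sum_j\tilde{\mathbf n}_j\tilde{\mathbf n}_j^\dagger$. Denote the nonzero eigenvalues of $\mathbf B^{-1}\mathbf A$ by $\lambda_1,\dots,\lambda_r$, and set $y_i=\lambda_i/(1+\lambda_i)$. The detector declares a signal when $y_{\max}>y$, where the threshold $y$ is chosen to give the false alarm rate $P_F\in(0,1)$. We put $q=1-y$ and denote the detection probability by $P_D(m,n,p)$.

We compare $(m,n,p)$ with its three *improved neighbors*
$$\text{(i) }(m,n,p+1),\qquad \text{(ii) }(m-1,n,p)\ \text{ if } m\ge2,\qquad \text{(iii) }(m,n+1,p).$$
A superscript $+$ marks a quantity belonging to the neighbor.

## III. C.D.F. of the Maximum Eigenvalue in Neighboring Configurations

### A. Preliminaries

Under $\mathcal H_0$, the $y_i$ have joint density proportional to [18]
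$$\prod_{i<j}(y_i-y_j)^2\prod_{i=1}^rW(y_i),\qquad W(x)=x^a(1-x)^\alpha,\quad 0<x<1. \tag{1}$$
Let $F(y)$ be the null c.d.f. of $y_{\max}$, and let $\mathbb E_y$ denote null expectation given $y_{\max}\le y$. Define
$$h=\frac{yq\,F_y}{F},\qquad \ell=\frac hm,\qquad \Phi_k(y)=\frac{k!\,(N)_k}{(m)_k(n)_k}\,\mathbb E_y\big[H_k(y_1,\dots,y_r)\big].$$
The first formula of the next lemma is the rank-one case of James' expansion [18].

**Lemma 1.** With $\pi_k=\mathbb E[e^{-\mathcal E}\mathcal E^k/k!]$, we have
$$\Pr(y_{\max}\le y\mid\mathcal H_1)=F(y)\sum_{k\ge0}\pi_k\Phi_k(y), \tag{2}$$
$$h=M-N\,\mathbb E_y[H_1]=M(1-\Phi_1). \tag{3}$$

*Proof:* See Appendix A.

For a Gaussian signal, $\pi_k=(n)_k\gamma^k/\big(k!\,(1+\gamma)^{n+k}\big)$. In this case we denote the sum in (2) by $\Phi(y;\gamma)$. By (3),
$$\Phi(y;\gamma)=1-\gamma\,\ell(y)+O(\gamma^2). \tag{4}$$
Thus $\ell$ measures the power at vanishing SNR.

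We need two known results.

**Theorem 1** ([19], [20]). Let the $\mathbf x_j$ be i.i.d. $\mathcal{CN}(\mathbf 0,\boldsymbol\Sigma+\mathbf R)$, and let $\gamma_1,\dots,\gamma_m\ge0$ be the eigenvalues of $\boldsymbol\Sigma^{-1}\mathbf R$. With $q_i=q(1+\gamma_i)/(1+q\gamma_i)$,
$$\Pr(y_{\max}\le y)=\prod_{i=1}^m(1-q_i)^n\sum_{\kappa:\,\kappa_1\le\alpha}s_\kappa(1^n)\,s_\kappa(q_1,\dots,q_m). \tag{5}$$

No relation between $m$ and $n$ is needed here. For $\boldsymbol\Sigma=\mathbf I$, the smallest-root formula in complex zonal polynomials reads $\Pr(\mathbf B\succeq\mathbf D)=e^{-\operatorname{tr}\mathbf D}\sum_{\kappa_1\le\alpha}C_\kappa(\mathbf D)/|\kappa|!$. Its Gaussian average at $\mathbf D=q\mathbf A/y$ is (5), whether or not $\mathbf A$ is singular.

**Theorem 2** ([14]–[16]). For the ensemble (1) with real $a,\alpha\ge0$ and $N=2r+a+\alpha$, the function $\sigma=-h-N^2y/4+(N^2+\alpha^2-a^2)/8$ satisfies
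$$\sigma_y\,(yq\,\sigma_{yy})^2+\big[2\sigma_y(y\sigma_y-\sigma)-\sigma_y^2-\nu_1\nu_2\nu_3\nu_4\big]^2=\prod_{i=1}^4(\sigma_y+\nu_i^2), \tag{6}$$
where $\nu_1=(\alpha+a)/2$, $\nu_2=(\alpha-a)/2$ and $\nu_3=\nu_4=N/2$.

### B. New Finite Dimensional Relations

The following theorem describes the curve $y\mapsto(\ell(y),\Phi(y;\gamma))$ and places the neighboring configurations on its tangents.

**Theorem 3.**

(a) The function $\ell$ is strictly decreasing in $y$. Each $\Phi_k$ with $k\ge1$, and each $\Phi(\cdot\,;\gamma)$ with $\gamma>0$, is a convex function of $\ell$ with negative derivative.

(b) For each improved neighbor there is a function $R(y)$, independent of $\gamma$, such that
$$\Phi^+(y;\gamma)=\Phi(y;\gamma)+R(y)\,\partial_y\Phi(y;\gamma),\qquad \ell^+=\ell+R\,\ell_y. \tag{7}$$
For neighbors (i) and (ii), we also have $\Phi_k^+=\Phi_k+R\,\partial_y\Phi_k$ for every $k$.

*Proof:* See Appendix B.

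The next theorem compares the null distributions at equal false alarm rates.

**Theorem 4.** For each improved neighbor, $F^+(y^+)=F(y)\in(0,1)$ implies $\ell^+(y^+)>\ell(y)$.

*Proof:* See Appendices C–E.

## IV. ROC of the Largest Generalized Eigenvalue

We can now prove the main result.

**Theorem 5.** Let $n\ge1$, $p\ge m\ge1$ and $P_F\in(0,1)$. For every rank-one signal, with the law of $\mathcal E$ held fixed,
$$P_D(m,n,p+1)>P_D(m,n,p),$$
$$P_D(m-1,n,p)>P_D(m,n,p)\qquad(m\ge2).$$
For a Gaussian signal of fixed SNR $\gamma>0$, we also have
$$P_D(m,n+1,p)>P_D(m,n,p).$$

*Proof:* Choose thresholds with $F^+(y^+)=F(y)=1-P_F$. Let $\Psi=\Phi_k$ with $k\ge1$ for neighbors (i) and (ii), and let $\Psi=\Phi(\cdot\,;\gamma)$ for neighbor (iii). By Theorem 3(a), $\Psi=\Gamma(\ell)$ with $\Gamma$ convex. Its tangent line $\mathsf T$ at $\ell(y^+)$ has negative slope. Theorem 3(b), Theorem 4 and convexity give, in this order,
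$$\Psi^+(y^+)=\mathsf T\big(\ell^+(y^+)\big)<\mathsf T\big(\ell(y)\big)\le\Gamma\big(\ell(y)\big)=\Psi(y).$$
The claims follow from (2), since $\Phi_0=1$ and $\pi_0<1$. ∎

The two ends of the ordering in $p$ bound the power of every configuration. Put
$$\tau=1-(1-P_F)^{1/(mn)} .$$

**Corollary 1.** Let $P_D^\infty$ be the power, at false alarm rate $P_F$, of the test based on $\lambda_{\max}(\boldsymbol\Sigma^{-1}\mathbf A)$ with $\boldsymbol\Sigma$ known. For every rank-one signal and $p\ge m$,
$$1-(1-P_F)\,\mathbb E\big[e^{-\tau\mathcal E}\big]\le P_D(m,n,p)<P_D^\infty .$$
The lower bound is attained exactly when $p=m$, and the upper bound is the limit as $p\to\infty$.

*Proof:* For $\alpha=0$, homogeneity in (1) gives $F=y^M$ and $\Phi_k=y^k$, so (2) yields the left side. As $p\to\infty$, we have $\mathbf B/p\to\boldsymbol\Sigma$, and the limiting statistic has a continuous, strictly increasing c.d.f. on $(0,\infty)$. Hence $P_D\to P_D^\infty$. Now apply Theorem 5. ∎

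For Gaussian signals, the lower bound does not require rank one.

**Corollary 2.** In the model of Theorem 1, for every $\mathbf R\neq\mathbf 0$ and $p\ge m$,
$$P_D\ge1-\frac{1-P_F}{\det\big(\mathbf I_m+\tau\boldsymbol\Sigma^{-1}\mathbf R\big)^n}, \tag{8}$$
with equality exactly when $p=m$.

*Proof:* See Appendix F.

For rank one and $p=m\le n$, the equality in (8) is the ROC found in [4]. For rank one, fixed $n$, and $m\to\infty$ with $\gamma/m\to c$, the right side tends to
$$1-(1-P_F)\Big[1-\frac cn\ln(1-P_F)\Big]^{-n}.$$
This is the limiting profile obtained in [1] for $p=m$. It is therefore an asymptotic lower bound along every sequence with $p\ge m$.

## V. Conclusion

For complex Gaussian noise and a rank-one Gaussian signal of fixed SNR, the ROC of Roy's largest root is strictly ordered in each of $m$, $n$ and $p\ge m$. The orderings in $m$ and $p$ extend to all rank-one signals, and $p=m$ is the worst configuration for Gaussian signals of any rank. These results prove the design conclusions drawn in [1] and extend them beyond the sample-deficient regime.

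Our proofs use the determinantal structure of complex data and do not cover real data or $p<m$. We also have not proved the stepwise orderings for signals of higher rank, or the ordering in $n$ for non-Gaussian symbols.

## Appendix A: Proof of Lemma 1

Condition on the signal, whiten, and rotate so that the signal lies in the first row of the $m\times N$ matrix of all observations. Multiply the block of the first $n$ columns on the right by an independent Haar unitary matrix. None of these operations changes the $y_i$. They are the nonzero eigenvalues of the compression, to the row space $V$, of the projection $\mathbf E$ onto the first $n$ coordinates.

Let $\mathbf w$ be the normalized first row. Then $\|\mathbf E\mathbf w\|^2$ has a noncentral beta law, and the density of $\mathbf w$ relative to the uniform law is
$$\sum_{k\ge0}e^{-\mathcal E}\frac{\mathcal E^k}{k!}\,\frac{(N)_k}{(n)_k}\,\|\mathbf E\mathbf w\|^{2k}.$$
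The law of $V$ given $\mathbf w$ is the same under both hypotheses. Under $\mathcal H_0$, given $V$, the vector $\mathbf w$ is uniform on the unit sphere of $V$. The Dirichlet moments therefore give $\mathbb E[\|\mathbf E\mathbf w\|^{2k}\mid V]=k!\,H_k/(m)_k$, which proves (2).

The density $f$ in (1) satisfies
$$\sum_i\partial_{y_i}\big[y_i(1-y_i)f\big]=(M-NH_1)f .$$
Integration over $[0,y]^r$ gives (3), also for real $\alpha\ge0$. ∎

## Appendix B: Proof of Theorem 3

In $L^2([0,y],W)$, let $P_j$ be the monic orthogonal polynomials, and write $P=P_{r-1}$. Let $\Pi$ be the orthogonal projection onto polynomials of degree less than $r$, with kernel $K$. Define
$$L_0(\phi)=\|P\|^{-2}\int_0^y\phi PW\,dx,\qquad L_1(\phi)=(\phi-\Pi\phi)(y).$$
Thus $L_0(\phi)$ is the coefficient of $x^{r-1}$ in $\Pi\phi$. Differentiating the normal equations for $\Pi\phi$ gives
$$\partial_yL_0(\phi)=\|P\|^{-2}\,W(y)P(y)\,L_1(\phi),\qquad P(y)>0. \tag{9}$$

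*Part (a).* By Andréief's identity, $\Pi\phi$ is the $\mathbb E_y$-average of the Lagrange interpolant of $\phi$ at $y_1,\dots,y_r$. For $\phi=x^{k+r-1}$, the divided difference formulas then give
$$L_0(\phi)=\mathbb E_y[H_k],\qquad L_1(\phi)=\mathbb E_y\Big[H_{k-1}(y,y_1,\dots,y_r)\prod_i(y-y_i)\Big].$$
Hence $\partial_y\Phi_k>0$ for $k\ge1$. Moreover, $\partial_y\Phi_k/\partial_y\Phi_1$ is a constant multiple of the mean of $H_{k-1}(y,y_1,\dots,y_r)$ in the ensemble (1) with weight $(y-x)_+W(x)$.

The ordered version of this ensemble is multivariate totally positive of order two. For $y<\tilde y$, its law at $y$ is its law at $\tilde y$ tilted by the decreasing function $\prod_i(y-y_i)_+/(\tilde y-y_i)$. By the FKG inequality [21], the mean above is nondecreasing in $y$. So $\Phi_k$ is convex in $\Phi_1$. Since $\ell=n(1-\Phi_1)$, part (a) follows for each $\Phi_k$, and then for their mixtures.

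*Part (b).* We have $\Phi(y;\gamma)=L_0(\phi_\gamma)$, where
$$\phi_\gamma(x)=\sum_{k\ge0}\frac{(N)_k}{(m)_k}\,\frac{\gamma^k}{(1+\gamma)^{n+k}}\,x^{k+r-1}.$$
First consider the following cases, in which $r^+=r$. Comparing coefficients shows that $\phi_\gamma^+=\mathcal D\phi_\gamma$ modulo polynomials of degree at most $r-2$.

| Neighbor | $W^+$ | $\mathcal D\phi$ |
|---|---|---|
| (i) | $(1-x)W$ | $[x\phi_x+(N-r+1)\phi]/N$ |
| (ii), $m>n$ | $(1-x)W/x$ | $[x\phi_x+a\phi]/(m-1)$ |
| (iii), $n\ge m$ | $xW$ | $[(x-1)\phi_x+(N-r+1)\phi]/N$ |

Integration by parts gives
$$L_0^+(\mathcal D\phi)=C\phi(y)+\int_0^y\phi\,QW\,dx,$$
where $C$ and the polynomial $Q$ do not depend on $\phi$, and $\deg Q\le r-1$. Indeed, in cases (i) and (iii) the coefficient of $x^r$ in $Q$ is proportional to $(N-r+1)-(a+\alpha+r+1)=0$. In case (ii), $Q$ is proportional to $(\alpha+1)P^+-(1-x)P^+_x$.

Consequently, $L_0^+\mathcal D-CL_1$ is integration against $W$ times a polynomial of degree less than $r$. The same is true of $L_0$. These two functionals agree on polynomials of degree less than $r$, because $\mathcal D$ preserves that space and the coefficient of $x^{r-1}$. Hence
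$$L_0^+\mathcal D=L_0+CL_1 .$$
With (9), this is the first identity in (7).

To remove the restrictions in the table, note that this identity is equivalent to
$$(\Phi^+-\Phi)(y;\gamma)\,\partial_y\Phi(y;\tilde\gamma)=(\Phi^+-\Phi)(y;\tilde\gamma)\,\partial_y\Phi(y;\gamma)\quad\text{for all }\gamma,\tilde\gamma>0 .$$
Fix $\alpha$. By (5), $(1+q\gamma)^n\Phi(y;\gamma)$ is rational in $m$ for fixed $n$, and rational in $n$ for fixed $m$. After the common powers are cancelled, the last display is a rational identity in $m$ for (ii) and in $n$ for (iii). It holds at infinitely many integers, hence at all admissible ones.

The identity for $\ell$ follows from (4). For (i) and (ii), the weights $\pi_k$ are the same in both configurations, so comparing powers of $\gamma/(1+\gamma)$ gives the identity for $\Phi_k$. ∎

## Appendix C: A Maximum Principle for the Null Distribution

### A. The differential equation

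A prime now denotes differentiation in $t=\ln(y/q)\in\mathbb R$, so that $y'=yq$. Put $\delta=q-y$ and
$$\omega=-h_y,\qquad \beta=h/\omega,\qquad \theta=q-\beta,\qquad u=(1-\theta)\omega,\qquad v=\theta\omega,$$
$$\xi=\alpha-N\theta,\qquad Y=M-u,\qquad B=N\xi+2Y,\qquad \varepsilon=-\omega'/\omega .$$
The difference between the two sides of (6) equals $\sigma_y\,\omega^2(\varepsilon^2-\xi^2+4\theta Y)$. For $\alpha>0$, the function $\omega$ is analytic and nonconstant, so (6) becomes
$$\varepsilon^2=\xi^2-4\theta Y. \tag{10}$$
The definitions give
$$\begin{gathered}h'=-yq\omega,\qquad \beta'=\varepsilon\beta-yq,\qquad \theta'=-\varepsilon\beta,\\ \xi'=N\varepsilon\beta,\qquad Y'=y\varepsilon\omega,\qquad v'=-q\varepsilon\omega .\end{gathered} \tag{11}$$
Differentiating (10), cancelling $\varepsilon\not\equiv0$, and differentiating again, we obtain
$$\varepsilon'=\beta B-2yv, \tag{12}$$
$$\varepsilon''=-yq(B+2v)+\varepsilon\,(\beta B+N^2\beta^2+2yh+2yq\omega). \tag{13}$$
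Suppose that $h,\omega,v>0$. At a critical point of $\varepsilon$, (12) gives $B>0$. If also $\varepsilon\le0$ there, (13) gives $\varepsilon''<0$. Thus
$$\varepsilon\text{ has no nonpositive local minimum.} \tag{14}$$

### B. Interpolation of the parameters

We use two families that connect the integer configurations.

*Family I.* The integers $m,n$ are fixed, $\alpha>0$ is real, and $F$ is defined by (1).

*Family II.* The integers $m,\alpha\ge1$ are fixed, $n\ge1$ is real, and
$$F=y^{mn}\mathcal P_n(q),\qquad \mathcal P_n(q)=\sum_{\kappa_1\le\alpha}s_\kappa(1^m)\,s_\kappa(1^n)\,q^{|\kappa|},$$
with $s_\kappa(1^n)$ regarded as a polynomial in $n$.

**Lemma 2.** In both families, (10) holds and $F,h,\omega,\beta,\theta,\xi,Y,\varepsilon$ are positive for $0<y<1$. The function $h$ is analytic at $y=0$, with $h(0)=M$ and $\omega(0)>0$. As $y\to1$, we have $h=O(q^{\alpha+1})$ and $\omega\to0$. In Family I,
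$$\xi<\alpha y,\qquad N\beta>q. \tag{15}$$
In Family II, $h$ is rational in $(q,n)$, and $h=Cq^{\alpha+1}(1+O(q))$ with $C>0$.

*Proof for Family I:* Since $F$ is a normalized Hankel determinant, $h=yq\,W(y)K(y,y)$. Introduce the probability measure
$$\nu(dx)=\frac{K(y,x)^2\,W(x)\,dx}{K(y,y)}\quad\text{on }[0,y],\qquad z=\mathbb E_\nu[y-x]\in(0,y).$$
The Christoffel–Darboux formula gives $K(y,y)\,z=P_r(y)P(y)/\|P\|^2$. Hence (3) and (9) yield
$$\omega=N\,W(y)K(y,y)\,z,\qquad N\beta=yq/z>q. \tag{16}$$
This also gives the behavior at $y=1$. The behavior at $y=0$ follows from (3) on rescaling the $y_i$ by $y$.

Next, integrate the $x$-derivative of $x(y-x)K(y,x)^2W(x)$ over $[0,y]$. By the reproducing property, $x\,\partial_xK$ may be replaced by $(r-1)K$ in the resulting integral. We obtain
$$Sz=y+\alpha\,\mathbb E_\nu\Big[\frac{x(y-x)}{1-x}\Big].$$
Since $\xi=N\beta+\alpha y-Sq$, it follows that
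$$\xi=\alpha y-\frac{\alpha q}{z}\,\mathbb E_\nu\Big[\frac{x(y-x)}{1-x}\Big]\in(0,\alpha y).$$
In particular, $\theta=(\alpha-\xi)/N>0$.

We have $\varepsilon\to0$ as $t\to-\infty$. Also, $\varepsilon>0$ at arbitrarily large $t$, because $\omega\to0$. By (14), $\varepsilon>0$ everywhere. Finally, $Y$ vanishes at $y=0$ and increases by (11).

*Proof for Family II:* Equation (10) is a rational identity in $(y,n)$ that holds at all positive integers $n$, so it holds identically. Cauchy's identity gives
$$1-F=\frac{(m)_{\alpha+1}(n)_{\alpha+1}}{[(\alpha+1)!]^2}\,q^{\alpha+1}(1+O(q)),$$
which is the stated behavior at $y=1$. Also, $h=q\,(M-y\,\partial_q\ln\mathcal P_n)$.

Call $n$ *good* if $\mathcal P_n$ and $h_{yy}/q^{\alpha-1}$ are positive on $[0,1]$. This is an open condition. We claim that $n$ is good whenever $\mathcal P_n>0$ and $h_{yy}\ge0$ on $[0,1]$.

In that case, convexity and the expansion at $y=1$ give $h,\omega,v>0$ on $[0,1)$, and (14) gives $\varepsilon>0$ on $(0,1)$. At $y=0$ we have $Y=\varepsilon=0$, so $\xi=B=0$ by (10). If $h_{yy}(0)$ vanished, then $\varepsilon$ and $\varepsilon''$ would be $O(y^2)$. But (13) would give $\varepsilon''=-2v(0)y+O(y^2)$. This proves the claim.

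By Family I, the integers are therefore good. For good $n$, convexity gives $h\le Mq$, so $\mathcal P_n$ is nondecreasing and $\mathcal P_n\ge1$. Hence the claim applies to limits of good values. By connectedness, every $n\ge1$ is good. Finally, $\xi$ and $Y$ increase from zero by (11). ∎

Note that (10) and Lemma 2 imply $\varepsilon<\xi$.

### C. Linearization

Perturb $h$ by $\phi$, and put $\psi=\phi'/h'$. To first order, $\ln\omega$ changes by $\psi$, $\beta$ by $\phi/\omega-\beta\psi$, $Y$ by $-\phi-y\omega\psi$, and $\varepsilon$ by $-\psi'$. By (12), $\frac12(\varepsilon^2-\xi^2+4\theta Y)$ changes by
$$\mathcal L\phi=-\varepsilon\psi'+\varepsilon'\psi-(B+2v)\phi/\omega .$$
Differentiating (10) in the parameters, and evaluating $\mathcal Lh$ directly, we get
$$\mathcal L\,\partial_\alpha h=(1-\theta)\xi,\qquad \mathcal L\,\partial_nh=-\theta(\xi+2m),\qquad \mathcal Lh=-2\theta u. \tag{17}$$

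Define the positive quantities
$$\vartheta=yq+\delta\beta=q^2(1-\theta)+y^2\theta,$$
$$T=\vartheta B+2y^2v+2yq\varepsilon,\qquad Z=\beta B+2y(h+q).$$
Since $h''/h'=\delta-\varepsilon$, any smooth $g$ satisfies
$$\mathcal L(gh')=Tg-\varepsilon g''+(\varepsilon'+\varepsilon^2-\delta\varepsilon)\,g'. \tag{18}$$
Moreover, $\vartheta'=(\delta\varepsilon-2yq)\beta$ and $B'=\varepsilon(N^2\beta+2y\omega)$. With (11) and (12), these give
$$T'=\varepsilon\,(N^2\beta\vartheta+\delta Z). \tag{19}$$

**Lemma 3.** Suppose that $\mathcal L(gh')=T\rho$ with $\rho'>0$ on $\mathbb R$. Suppose also that $g$ is bounded below as $t\to\infty$, and is not strictly decreasing on any half-line $(-\infty,t_0)$. Then $g'>0$ on $\mathbb R$.

*Proof:* By (18),
$$\big(|h'|\,g'/\varepsilon\big)'=|h'|\,T\,(g-\rho)/\varepsilon^2 .$$
Assume that $g'(t_0)\le0$. If $g(t_0)>\rho(t_0)$, then $g>\rho$ and $g'<0$ persist for all $t<t_0$, which is excluded.

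Otherwise, $g<\rho$ and $g'<0$ persist for all $t>t_0$. Then $|h'|g'/\varepsilon\le-c<0$ for large $t$. It follows that $g'\le-c\,\varepsilon/\omega=-c\,(1/\omega)'$. Since $\omega\to0$, we get $g\to-\infty$, which is also excluded. ∎

Let a dot denote the derivative in $\alpha$ or $n$ at fixed $t$. Since $-\ln F=\int_t^\infty h$, the derivative of $h$ in that parameter *at fixed $F$* is
$$Dh=\dot h+\frac{h'}{h}\int_t^\infty\dot h .$$
If $g$ is strictly increasing, then $\int_t^\infty gh'<-g(t)h(t)$. Therefore
$$\dot h=gh',\quad g'>0\quad\Longrightarrow\quad Dh>0, \tag{20}$$
$$n\dot h=(th)'-gh',\quad g'>0\quad\Longrightarrow\quad Dh<h/n. \tag{21}$$

## Appendix D: Proof of Theorem 4 for the Noise-Only Sample Size

First let $r=1$. The contiguous relation for the incomplete beta function is $F^+=F+F'/(\alpha+1)$. Thus $(F^+,(F^+)')$ lies on a tangent of the curve $(F,F')$, away from the point of tangency. This curve is strictly concave, since its slope $(a+1)q-(\alpha+1)y$ is strictly decreasing. Hence $h=F'/F$ is larger for the neighbor at equal values of $F$.

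Now let $r\ge2$, so that $M,S\ge4$. We work in Family I and put $g=\partial_\alpha h/h'$. Differentiating the reproducing property gives $\partial_\alpha\ln K(y,y)=-\mathbb E_\nu[\ln(1-x)]$. By (16),
$$g=\frac1{Nz}\,\mathbb E_\nu\Big[\ln\frac{1-x}{q}\Big],\qquad\text{so}\qquad \frac1N<g<\frac1{Nq}.$$
Thus $g$ meets both boundary conditions of Lemma 3.

By (17), it remains to show that $\rho=(1-\theta)\xi/T$ has positive derivative. Put $S_*=N(1-\theta)=S+\xi$. Then $((1-\theta)\xi)'=\varepsilon\beta(\xi+S_*)$. Using (19) and $\vartheta-\delta(1-\theta)=y^2$, we find $T^2\rho'=\varepsilon\beta\xi\,\Delta$, where
$$\Delta=y^2(B+2\omega)+2yq\varepsilon+\frac{2S_*}{\xi}\big(\vartheta Y+y^2v+yq\varepsilon\big)-2yq\Big(u+\frac{\delta(1-\theta)}{\beta}\Big).$$
By (15), $\delta(1-\theta)/\beta<S_*$. With $\eta=\varepsilon/\xi\in(0,1)$, dropping positive terms gives
$$\Delta/2>I_1+I_2+I_3-yq\,[u+(1-\eta)S_*],$$
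$$I_1=\frac{y^2N\xi}{2},\qquad I_2=\frac{q^2S_*^2Y}{N\xi},\qquad I_3=\frac{y^2u(\alpha-\xi)}{\xi}.$$
From (10) and (15),
$$4I_1I_2=2(yqS_*)^2Y,\qquad 4I_2I_3=(yqS_*)^2u(1-\eta^2),\qquad I_3>yqu .$$

Let $u_0=\min(u,4)$ and $w=(1-\eta)u_0/u\in(0,1)$. Since $u+Y=M\ge4$, we have $2Y+u_0\ge4$. The inequality of arithmetic and geometric means gives
$$I_2+(I_1+wI_3)\ge yqS_*\sqrt{2Y+(1-\eta)(1-\eta^2)u_0}\ \ge\ 2yqS_*(1-\eta).$$
Also, $(1-w)I_3\ge yq\,[u-4(1-\eta)]$. Hence
$$\Delta/2>yq(1-\eta)(S_*-4)>0 .$$

By Lemma 3 and (20), $h$ at fixed $F$ is strictly increasing in $\alpha>0$, and by continuity in $\alpha\ge0$. This proves Theorem 4 for neighbor (i). ∎

## Appendix E: Proof of Theorem 4 for the Dimension and the Signal-Bearing Sample Size

We show that, at fixed $F$, $m$ and $\alpha$,
$$h/n\text{ strictly decreases with }n,\qquad h\text{ strictly increases with }n. \tag{22}$$
The second statement is Theorem 4 for neighbor (iii). The density (1) is symmetric in $m$ and $n$ at fixed $\alpha$. So the first statement shows that $h/m$ increases when $m$ is replaced by $m-1$ at fixed $\alpha$. Raising $\alpha$ by one increases it further, by Appendix D. This gives neighbor (ii).

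For $\alpha=0$, (22) follows from $h=M(1-F^{1/M})$. For $\alpha\ge1$, we work in Family II.

### A. The function $h/n$ decreases

Put $g=t+(h-n\,\partial_nh)/h'$. By Lemma 2, $g-t$ is bounded at both ends, so the boundary conditions of Lemma 3 hold. By (10), (12), (17) and (18), $\mathcal L(gh')=T\rho$ with $\rho=t+U/T$, where
$$U=\xi\mu+2(\beta-\theta)Y-2yv-\delta\varepsilon,\qquad \mu=n\theta+\xi+N\beta .$$
Equations (11) and (12) give $U'+T=\varepsilon\,(N\beta\mu+2Z-n\beta\xi)$. With (19),
$$T^2\rho'/\varepsilon=Z\,(2T-\delta U)+N\beta\,(\mu T-N\vartheta U)-n\beta\xi T. \tag{23}$$

Set $\Omega=2N\vartheta-\delta\mu=mq+\alpha y+n(\vartheta+yq)$. Collecting terms, we have
$$2T-\delta U=\xi\Omega+2qY+2yv+\varepsilon,$$
$$\mu T-N\vartheta U=2(\alpha+n\theta)\vartheta Y+2yv(y\mu+N\vartheta)+\tfrac12\varepsilon(\mu+\delta\Omega).$$
Since $Z>N\beta\xi$, the term $Z(2yv+\varepsilon)$ exceeds $n\beta\xi(2y^2v+2yq\varepsilon)$. Therefore (23) exceeds
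$$\xi\,(Z\Omega-n\vartheta\beta B)+\tfrac12N\beta\varepsilon\delta\Omega. \tag{24}$$

If $\delta\ge0$, this is positive, because $Z>\beta B$ and $\Omega>n\vartheta$.

If $\delta<0$, then $\vartheta<yq$, so $\Omega>2n\vartheta$. Using $\varepsilon<\xi$, $-\delta<y$ and $4yh>2\beta u$, we bound (24) below by
$$\tfrac12\xi\Omega\,(2Z-\beta B-N\beta y)>\tfrac12\xi\Omega\beta\,(B+2u-Ny).$$
The last factor is positive, since $B+2u=N\xi+2M\ge\xi+S=N(1-\theta)>Ny$.

Thus $\rho'>0$. Lemma 3 and (21) prove the first statement of (22).

### B. The function $h$ increases

Put $g=\partial_nh/h'$. It is bounded as $t\to\infty$. It tends to $-\infty$ as $t\to-\infty$, because $\partial_nh\to m$. By (17), Lemma 3 and (20), it suffices to show that $T/(\theta(\xi+2m))$ has positive derivative.

Define
$$\zeta=\theta/\beta,\qquad J=qB+2y(v+\varepsilon+\delta\zeta).$$
By (11) and (19),
$$G:=\frac{(T/\theta)'}{\xi'}=\frac{N\vartheta}{\theta}+\frac{qJ}{N\theta^2}.$$
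We must prove that $E:=(\xi+2m)G-T/\theta$ is positive. Note that $E'=(\xi+2m)G'$.

*Step 1: $\zeta<\alpha$.* We have
$$\zeta'=(1+\zeta)(y\zeta-\varepsilon), \tag{25}$$
and $\zeta\to\alpha$ as $t\to\infty$. Wherever $\zeta\ge\alpha$, we have $\theta\ge q\alpha/(\alpha+1)$. Hence $\varepsilon<\xi\le\alpha y$ and $\zeta'>0$ there. This is incompatible with the limit.

*Step 2: $J\ge0$ implies $E>0$.* We have $mN-Y=m(m+\alpha)+u$. Also $\vartheta u-y^2v=\omega\,[q^2(1-\theta)^2-y^2\theta^2]>0$, since $q(1-\theta)-y\theta=\beta$. Consequently,
$$\begin{aligned}\theta E&=\frac{(\xi+2m)qJ}{N\theta}+2\big[\vartheta(mN-Y)-y^2v-yq\varepsilon\big]\\ &>\frac{(\xi+2m)qJ}{N\theta}+2\big[(1+\alpha)\vartheta-yq\varepsilon\big].\end{aligned}$$
If $\varepsilon\le y\zeta$, Step 1 gives $yq\varepsilon\le y^2\theta(1+\zeta)<(1+\alpha)\vartheta$. If $\varepsilon>y\zeta$, then $J>qN\xi$, so the first term exceeds $2q\xi>2yq\varepsilon$. In both cases $E>0$.

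*Step 3: $J<0$ implies $E'<0$.* From (11), (12) and (25),
$$J'=(y-\delta\zeta)J+N^2q\beta\varepsilon-\Xi,\qquad \Xi=[2y-\delta(1+\zeta)]\,(\theta B+2yv+2yq\zeta).$$
Also, $(\vartheta/\theta)'=q\beta(q\varepsilon-2y\theta)/\theta^2$. Hence
$$\frac{N\theta^2}{q}\,G'=\Big(\frac{2\varepsilon}{\zeta}-\delta\zeta\Big)J+2N^2\beta(q\varepsilon-y\theta)-\Xi .$$
Suppose that $J<0$, and write $b=N\beta$. Then $\delta<0$, so $\Xi>2y\theta N\xi$. Moreover, $2y\varepsilon+qN\xi<2y^2\zeta$. Since $qN/\zeta>b$, this gives $\varepsilon/\zeta<y-b\xi/(2y)$. Therefore
$$\frac{N\theta^2}{q}\,G'<2N\theta\Big[b\Big(\varepsilon+\frac{\varepsilon}{\zeta}-y\Big)-y\xi\Big]<2N\theta\xi\Big[b-\frac{b^2}{2y}-y\Big]<0 .$$

*Step 4: $J>0$ for large $t$.* As $q\to0$, Lemma 2 gives
$$\zeta,\varepsilon=\alpha+O(q),\qquad \beta=\frac{q}{\alpha+1}+O(q^2),\qquad v=O(q^2),\qquad B\to B_\infty=N\alpha+2M .$$
Write $y\zeta-\varepsilon=dq+O(q^2)$. Differentiating with (12) and (25), and comparing coefficients of $q$, gives $(\alpha+2)d=B_\infty/(\alpha+1)-\alpha$. In particular $2d<B_\infty$, and
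$$J=(B_\infty+2\alpha-2d)\,q+O(q^2)>0$$
for small $q$.

Suppose finally that $E(t_0)\le0$. Steps 2 and 3 force $E<0$ and $J<0$ for all $t>t_0$, which contradicts Step 4. Hence $E>0$, and the proof of (22) and of Theorem 4 is complete. ∎

## Appendix F: Proof of Corollary 2

For $m=1$ this is Corollary 1, so let $m\ge2$. We first show that the probability (5) is log-submodular in $(\gamma_1,\dots,\gamma_m)$.

The branching rule and complementation in a rectangle [17] give
$$\sum_{\kappa_1\le\alpha}s_\kappa(1^n)\,s_\kappa(q_1,\dots,q_m)=\Big(\prod_iq_i^\alpha\Big)\,s_{(\alpha^m)}(q_1^{-1},\dots,q_m^{-1},1^n).$$
Single out two arguments $z_1,z_2$ of the last Schur polynomial, and denote the rest by $\mathbf z$. Then
$$s_{(\alpha^m)}(z_1,\mathbf z,z_2)=\sum_{i,j=0}^\alpha z_1^i\,c_{ij}\,z_2^{\alpha-j},\qquad c_{ij}=s_{(\alpha^{m-1},j)/(i)}(\mathbf z).$$
By the Jacobi–Trudi formula, $c_{ij}$ is an $m\times m$ minor of the totally nonnegative Toeplitz matrix $(H_{k-l}(\mathbf z))$. Only the row of index $j-m$ and the column of index $i-1$ depend on $(i,j)$. For $i<i'$ and $j<j'$, the Desnanot–Jacobi identity therefore expresses $c_{ij}c_{i'j'}-c_{ij'}c_{i'j}$ as a product of two minors of that matrix. So $(c_{ij})$ is totally positive of order two.

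By the Cauchy–Binet formula, the Schur polynomial is log-submodular in $(z_1,z_2)$. Each $q_i^{-1}$ decreases with $\gamma_i$, and factors depending on one variable do not affect log-submodularity. This proves the assertion about (5).

Raising the $\gamma_i$ from zero one at a time, we conclude that
$$1-P_D\le F(y)\prod_{i=1}^m\Phi(y;\gamma_i).$$
By Corollary 1, $\Phi(y;\gamma_i)\le(1+\tau\gamma_i)^{-n}$, strictly if $p>m$ and $\gamma_i>0$. This gives (8). For $p=m$, the sum in (5) equals one and $q=\tau$, so equality holds. ∎

## References

[1] P. Dharmawansa, S. Atapattu, J. Evans, and K. Sithamparanathan, "A sample-deficient analysis of the leading generalized eigenvalue for the detection of signals in colored Gaussian noise," arXiv:2306.11214, 2023.

[2] R. R. Nadakuditi and J. W. Silverstein, "Fundamental limit of sample generalized eigenvalue based detection of signals in noise using relatively few signal-bearing and noise-only samples," *IEEE J. Sel. Topics Signal Process.*, vol. 4, 2010.

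[3] I. M. Johnstone and B. Nadler, "Roy's largest root test under rank-one alternatives," *Biometrika*, vol. 104, 2017.

[4] L. D. Chamain, P. Dharmawansa, S. Atapattu, and C. Tellambura, "Eigenvalue-based detection of a signal in colored noise: Finite and asymptotic analyses," *IEEE Trans. Inf. Theory*, vol. 66, 2020.

[5] M. Chiani, "Distribution of the largest root of a matrix for Roy's test in multivariate analysis of variance," *J. Multivariate Anal.*, vol. 143, 2016.

[6] P. Dharmawansa, S. Atapattu, J. Evans, and K. Sithamparanathan, "Detection of signals in colored noise: Leading eigenvalue test for non-central $F$-matrices," arXiv:2401.17442, 2024.

[7] K. Shimizu and H. Hashiguchi, "Exact distribution of the noncentral complex Roy's largest root statistic via Pieri's formula," arXiv:2507.21508, 2025.

[8] I. M. Johnstone and A. Onatski, "Testing in high-dimensional spiked models," *Ann. Statist.*, vol. 48, 2020.

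[9] B. K. Ghosh, "Some monotonicity theorems for $\chi^2$, $F$ and $t$ distributions with applications," *J. Roy. Statist. Soc. B*, vol. 35, 1973.

[10] S. Das Gupta and M. D. Perlman, "Power of the noncentral $F$-test: Effect of additional variates on Hotelling's $T^2$-test," *J. Amer. Statist. Assoc.*, vol. 69, 1974.

[11] S. Das Gupta and M. D. Perlman, "On the power of Wilks' $U$-test for MANOVA," *J. Multivariate Anal.*, vol. 3, 1973.

[12] S. Das Gupta, T. W. Anderson, and G. S. Mudholkar, "Monotonicity of the power functions of some tests of the multivariate linear hypothesis," *Ann. Math. Statist.*, vol. 35, 1964.

[13] "Stochastic monotonicity of noncentral Wishart eigenvalues," arXiv:2612.44485.

[14] L. Haine and J.-P. Semengue, "The Jacobi polynomial ensemble and the Painlevé VI equation," *J. Math. Phys.*, vol. 40, 1999.

[15] P. J. Forrester and N. S. Witte, "Application of the $\tau$-function theory of Painlevé equations to random matrices: PVI, the JUE, CyUE, cJUE and scaled limits," *Nagoya Math. J.*, vol. 174, 2004.

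[16] Y. Chen and L. Zhang, "Painlevé VI and the unitary Jacobi ensembles," *Stud. Appl. Math.*, vol. 125, 2010.

[17] I. G. Macdonald, *Symmetric Functions and Hall Polynomials*, 2nd ed. Oxford Univ. Press, 1995.

[18] A. T. James, "Distributions of matrix variates and latent roots derived from normal samples," *Ann. Math. Statist.*, vol. 35, 1964.

[19] C. G. Khatri, "On the exact finite series distribution of the smallest or the largest root of matrices in three situations," *J. Multivariate Anal.*, vol. 2, 1972.

[20] T. Ratnarajah, R. Vaillancourt, and M. Alvo, "Eigenvalues and condition numbers of complex random matrices," *SIAM J. Matrix Anal. Appl.*, vol. 26, 2005.

[21] S. Karlin and Y. Rinott, "Classes of orderings of measures and related correlation inequalities. I. Multivariate totally positive distributions," *J. Multivariate Anal.*, vol. 10, 1980.
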